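# Compare the Slots, Not the Histories: A Sharp Packing–Covering Tradeoff for Agent Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with bounded memory may merge histories when one action is nearly optimal for all of them. The number of states it needs is a covering number, but pairwise conflict tests reveal only a packing number. We ask how well the second controls the first when the tests may also compare pooled slots, that is, mixtures of histories. Suppose at most $P$ mixtures conflict pairwise at distortion $\epsilon$, and the memory is allowed distortion $\lambda\epsilon$. With $A$ actions, the worst-case number of states is $\tilde\Theta_\lambda(P^{1-1/G}A^{1/G})$ between the breakpoints $\lambda=3,\ 3.5,\ 4,\ 4.25,\dots$, where the integer $G$ starts at $2$ and increases by one at each breakpoint. Nearly $P$ states therefore suffice at $\lambda=\log_2\log_2A+O(1)$, and the leading constant is optimal. For reward vectors of dimension $d$, bounds independent of $A$ begin at $\lambda=\log_2d+O(1)$. Already in dimension five, no constant $\lambda$ gives a bound nearly linear in $P$.

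## 1 Introduction

Language agents accumulate more history than they can consult when they act. Zou et al. [1] model this bottleneck as a decision rate–distortion problem, in which histories can share a memory state exactly when they share a near-optimal action. They introduce two complexity measures. The decision covering number counts the states needed at a given distortion. The decision packing number is the size of the largest family of pairwise conflicting histories.

Packing bounds covering from below, but [1] gives no inequality in the other direction. This matters because their learner, DeMem, builds its partition from pairwise conflicts. As they observe, a group without pairwise conflicts may still have no common good action.

A memory, however, can test more than individual histories. A slot that pools several histories has its own expected reward vector, so two slots can be tested for conflict in the same way as two histories. We ask: **how much do pairwise conflicts between pooled slots reveal about the required memory?**

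Our results address three parts of this question.

- **How much memory can pairwise tests miss? An exact staircase.** We determine the worst-case exponents of the packing number and of the number of actions, for every distortion factor outside a discrete set of breakpoints (Theorem 1).
- **Does low-dimensional structure help? A logarithmic threshold and a persistent loss.** In dimension $d$, the dependence on the action count disappears at distortion factor $\log_2d+O(1)$ (Theorem 2). For fixed $d\ge5$, the optimal exponent of the packing number at factor $\lambda$ is $1+2^{-\lambda+O(\log\lambda)}$ (Theorem 3).
- **Can the memory be built from pairwise tests? A merge-and-evict procedure.** It finds a memory of nearly $P$ states with a number of tests polylogarithmic in the number of actions (Section 4).

## 2 Related Work

**Decision compatibility.** Our definitions come from [1]. Li and Shen [2] and Wang [3] also exhibit conflicts that pairwise checks miss. For convex decision sets, they use Helly's theorem to bound the size of a minimal conflict. Their remedy is to test larger groups, whereas we keep the tests pairwise and apply them to mixtures.

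**Approximate convexity.** If no two mixtures conflict, the optimal value is approximately affine. This is the subject of Hyers–Ulam and Whitney-type stability theorems [4–7], where repeated halving gives errors logarithmic in the dimension. Dilworth, Howard and Roberts [5] show that the sharp constant for approximately midpoint-convex functions on $\mathbb R^m$ is
$$\kappa(m)=\lfloor\log_2m\rfloor+1+m/2^{\lfloor\log_2m\rfloor}.$$
We borrow the halving idea, and their constants turn out to be our breakpoints. Those theorems approximate by a single convex or affine function. We count the actions needed, allow any packing number, and give separate proofs in both directions.

**Packing versus piercing.** Our upper bounds follow the scheme of Alon and Kleitman [8]. In bounded dimension we use a quantitative form of Matoušek's fractional Helly theorem [9], proved by Clarkson–Shor sampling [10]. That theorem requires intersections of many sets at once. Pairwise intersections are known to suffice for special families, such as non-piercing planar regions [11]. The step we add turns pairwise compatibility of mixtures into higher-order compatibility of histories, at optimal cost. Our five-dimensional lower bound uses widely separated scales, in the spirit of Pach and Tardos [12].

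## 3 Problem Setup and Fundamental Limits

Section 3.1 defines conflicts between pooled slots. Section 3.2 gives the tradeoff for finite action sets, and Sections 3.3–3.4 treat low-dimensional rewards.

### 3.1 Histories, blends and conflicts

Fix a query and a set $\mathcal A$ of $A$ actions. Identify each history with its mean reward vector $x\in[0,1]^{\mathcal A}$, and let $\mathcal X$ be a set of $N$ histories. The gap of action $a$ is
$$\Delta(x,a)=\max_b x_b-x_a .$$
We say that $a$ *serves* $x$ at level $t$ if $\Delta(x,a)\le t$. Two vectors *conflict* at level $t$ if no action serves both.

For a set $\mathcal Y$ of reward vectors, define:

- $\mathrm{cov}(\mathcal Y,t)$, the fewest actions that together serve $\mathcal Y$ at level $t$;
- $\mathrm{pack}(\mathcal Y,t)$, the largest size of a subset whose members conflict pairwise at level $t$.

These are the decision covering and packing numbers of [1]. A $K$-state memory with worst-case distortion at most $t$ exists exactly when $K\ge\mathrm{cov}(\mathcal X,t)$.

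A *blend* is a point of $\overline{\mathcal X}=\operatorname{conv}\mathcal X$. It is the reward vector of a slot that pools histories with given weights. The *dimension* of an instance is the affine dimension of $\mathcal X$. All our upper bounds assume $\epsilon>0$ and
$$\mathrm{pack}(\overline{\mathcal X},\epsilon)\le P. \tag{1}$$
On a history space closed under mixing, such as a convex set of beliefs, (1) bounds the original packing number of [1].

A standard example shows why blends are needed. Take $n$ histories and one action for each pair, with reward $1$ on that pair and $0$ elsewhere. No two histories conflict, even at level $0$. Yet $n/2\ge\sqrt{A/2}$ states are needed at every level below $1$.

### 3.2 The exact staircase

Write the constants of [5] as
$$\kappa(m)=\sum_{i\ge0}\min\{1,m2^{-i}\}.$$
They increase strictly and satisfy $\log_2m+1.9<\kappa(m)\le\log_2m+2$ [5, Remark 2.7]. For $\lambda\ge1$ put
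$$G(\lambda)=\min\{m\ge2:\lambda\le\kappa(m)\},$$
so that $G(\lambda)=\Theta(2^\lambda)$. For an integer $2\le g\le G(\lambda)$, define
$$r=P\quad\text{if } g=2,\qquad r=P\left\lceil\frac{2\lambda}{\lambda-\kappa(g-1)}\right\rceil\quad\text{if } g\ge3. \tag{2}$$

**Theorem 1 (Packing–covering staircase).** *Let $\lambda\ge1$.*

*(i) Under (1), for every $2\le g\le G(\lambda)$,*
$$\mathrm{cov}(\mathcal X,\lambda\epsilon)\le 1+2e\,r^{1-1/g}A^{1/g}\ln N .$$

*(ii) Let $m\ge2$ satisfy $\lambda<\kappa(m)$, and set $\epsilon=1/\kappa(m)$. For all integers $A\ge P\ge\log_2m+2$, some instance with at most $A$ actions and at most $A$ histories satisfies (1) and*
$$\mathrm{cov}(\mathcal X,\lambda\epsilon)\ge\frac{P^{1-1/m}A^{1/m}}{4m(\log_2m+2)} .$$

The proofs are in Appendices A.2 and B.1. Unless $\lambda=\kappa(G(\lambda))$, we may take $g=m=G(\lambda)$, and both exponents match.

| Distortion factor $\lambda$ | $[1,3)$ | $(3,3.5)$ | $(3.5,4)$ | $(4,4.25)$ |
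|---|---|---|---|---|
| Worst-case states, $\tilde\Theta_\lambda$ | $P^{1/2}A^{1/2}$ | $P^{2/3}A^{1/3}$ | $P^{3/4}A^{1/4}$ | $P^{4/5}A^{1/5}$ |

Below factor $3$, comparing slots does not improve on the square root in the example above. Beyond that factor, the exponent of $A$ decays exponentially.

**Corollary 1 (Doubly logarithmic distortion).** *Let $A\ge4$ and $\lambda=\log_2\lceil\log_2A\rceil+3$. Under (1),*
$$\mathrm{cov}(\mathcal X,\lambda\epsilon)=O(\lambda P\log 2N).$$
*For fixed $\delta\in(0,1)$ and $\lambda=(1-\delta)\log_2\log_2A$, some instances with $N\le A$ and $P=O(\log\log A)$ need $\exp(\Omega((\log A)^\delta))$ states.*

This follows by taking $g=\lceil\log_2A\rceil+1$ in (i), and $m=\lceil2^\lambda\rceil$ in (ii). If the actions are answers of $b$ bits, the required distortion factor is about $\log_2b$.

### 3.3 The dimension threshold

We next ask when the dependence on $A$ and $N$ can be removed.

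**Theorem 2 (Dimension threshold).** *Consider instances of dimension at most $d$, where $d\ge1$.*

*(i) Let $\lambda>\kappa(d+1)$ and $d+2\le g\le G(\lambda)$. Under (1),*
$$\mathrm{cov}(\overline{\mathcal X},\lambda\epsilon)=O(d\,\ell\log\ell),\qquad \ell=\left\lceil(e^2r)^{g/(g-d-1)}\right\rceil,$$
*with an absolute implied constant.*

*(ii) Let $d\ge4$ and $\lambda<\lfloor\log_2d\rfloor$. Then $\mathrm{cov}(\mathcal X,\lambda\epsilon)$ is unbounded over instances and scales $\epsilon$ satisfying (1) with $P=\lfloor\log_2d\rfloor$.*

The proofs are in Appendices A.3 and B.2. The two thresholds differ by at most $3$. Across that interval, the memory requirement passes from unbounded to polynomial in $P$.

### 3.4 A superlinear loss in dimension five

In a metric space, a maximal packing is a cover. One might therefore expect $O_d(P)$ states to suffice at some distortion factor depending only on $d$. This is false.

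**Theorem 3 (No constant factor gives linear memory).** *Let $k\ge1$ be an integer, let $\lambda<k+1$, and let $R$ be a positive multiple of $2^{k+1}$. There are an instance of dimension at most five and an $\epsilon>0$ such that $P=\mathrm{pack}(\overline{\mathcal X},\epsilon)$ satisfies*
$$P\le R^{k2^k},\qquad \mathrm{cov}(\mathcal X,\lambda\epsilon)\ge\frac{R}{3\cdot4^k}\,P .$$

The proof is in Appendix B.3.

Let $\theta_d(\lambda)$ be the infimum of the $\theta$ for which $O_{d,\lambda,\theta}(P^{1+\theta})$ states always suffice in dimension $d$. For $d\ge5$ and $\lambda>\kappa(d+1)$, Theorem 3 with $k=\lfloor\lambda\rfloor$ and Theorem 2 give
$$\frac1{\lambda2^\lambda}\le\theta_d(\lambda)\le\frac{d+1}{G(\lambda)-d-1}.$$
Thus $\theta_d(\lambda)=2^{-\lambda+O(\log\lambda)}$ for fixed $d\ge5$.

**Corollary 2 (Nearly linear memory).** *In dimension $d$, a factor $\lambda=\log_2d+\log_2\log_2(2P)+O(1)$ allows $O(d\lambda^2P\log(\lambda P))$ states. For fixed $d\ge5$ and $\delta\in(0,1)$, the factor $(1-\delta)\log_2\log_2(2P)$ does not always allow $P\,\mathrm{polylog}(2P)$ states.*

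The parameter choices are in Appendix B.4.

## 4 Building Memory with Pairwise Merges

Both upper bounds come from one rule:

> *Merge two slots whose averages share a near-optimal action, and evict the members that this action serves poorly.*

### 4.1 The procedure

A slot is a set of entries of an input list, so repeated vectors count separately. A *test* compares the average reward vectors of two slots. It returns an action serving both at level $\epsilon$, or reports a conflict. Merges follow the binary-counter schedule of Bentley and Saxe [13].

**Algorithm 1 (Merge and evict).** Start with empty pools $0,1,2,\dots$. For each arriving blend $x$, set $C=\{x\}$ and $j=0$.

1. Test $C$ against the slots in pool $j$. If it conflicts with all of them, store it there and proceed to the next arrival.
2. Otherwise, remove a compatible slot $C'$ from the pool, and let $a$ be the action returned by the test.
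3. Replace $C$ by $\{y\in C\cup C':\Delta(y,a)\le\lambda\epsilon\}$, and increase $j$ by one.
4. If $|C|\ge g$, halt and return $(C,a)$. Otherwise go to step 1.

### 4.2 Guarantees

**Proposition 1 (From pairs to groups).** *Assume (1), let $2\le g\le G(\lambda)$, and define $r$ by (2). On any list of $rg$ blends, Algorithm 1 finds an action serving at least $g$ entries at level $\lambda\epsilon$. It uses at most $2rgP$ tests.*

The proof in Appendix A.1 explains the breakpoints. A slot in pool $j$ has consumed $2^j$ arrivals but holds at most $g-1$ of them. Its next merge therefore costs at most $\epsilon\min\{1,(g-1)2^{-j}\}$ per arrival. These costs sum to $\epsilon\,\kappa(g-1)$.

**Proposition 2 (Constructing the memory).** *With $\lambda=\log_2\lceil\log_2A\rceil+3$ and $A\ge4$, repeated runs of Algorithm 1 on randomly drawn unserved histories produce a cover at level $\lambda\epsilon$. Its expected size is $O(\lambda P\log2N)$, and the expected number of tests is $O(\lambda^2P^3\log A\log2N)$.*

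The proof is in Appendix A.2. Apart from the tests, the procedure only evaluates the gaps of actions that the tests return.

## 5 Conclusion

Pairwise conflicts between individual histories can miss a factor of order $\sqrt A$ in memory at every distortion factor. Pairwise conflicts between pooled slots miss only $A^{1/G(\lambda)}$, up to logarithms and constants depending on $\lambda$, and this exponent is exact between breakpoints. They give nearly linear memory bounds once the distortion factor reaches $\log_2\log_2A$, or $\log_2d+\log_2\log_2P$ in dimension $d$, up to additive constants. Appendix C lists the remaining gaps.

## References

[1] M. Zou et al. Remember the decision, not the description: A rate-distortion framework for agent memory. arXiv:2605.10870, 2026.

[2] J. Li and Y. Shen. Decision sufficiency of learned representation interfaces for safe generative control. arXiv:2610.27446, 2026.

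[3] R. Wang. Decision-observable reinforcement learning: Priced audits, verified outcomes, and certified memory. arXiv:2611.40092, 2026.

[4] D. H. Hyers and S. M. Ulam. Approximately convex functions. *Proc. Amer. Math. Soc.*, 1952.

[5] S. J. Dilworth, R. Howard and J. W. Roberts. Extremal approximately convex functions and estimating the size of convex hulls. arXiv:math/9807107.

[6] Y. A. Brudnyi and N. J. Kalton. Polynomial approximation on convex subsets of $\mathbb R^n$. arXiv:math/9910160.

[7] J. S. Kaire and A. Prymak. Whitney-type estimates for convex functions. arXiv:2311.00912.

[8] N. Alon and D. J. Kleitman. Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Adv. Math.*, 1992.

[9] J. Matoušek. Bounded VC-dimension implies a fractional Helly theorem. *Discrete Comput. Geom.*, 2004.

[10] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.

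[11] C. Keller and S. Smorodinsky. A simple proof of a $(p,2)$-theorem for non-piercing regions. arXiv:2507.07269.

[12] J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.*, 2013.

[13] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.

[14] D. Haussler and E. Welzl. Epsilon-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[15] J. Komlós, J. Pach and G. Woeginger. Almost tight bounds for $\epsilon$-nets. *Discrete Comput. Geom.*, 1992.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of the merge guarantee

*Proof of Proposition 1.* The averages stored in one pool conflict pairwise, so each pool holds at most $P$ slots. Processing $rg$ arrivals creates at most $2rg$ slots, and each is tested against one pool when it is created. This bounds the number of tests.

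If $g=2$, a merge occurs within $P+1\le rg$ arrivals. Both entries survive it because $\lambda\ge1$.

Now let $m=g-1\ge2$, so that $\lambda>\kappa(m)$. Measure gaps in units of $\epsilon$, and define the *credit* of a slot by
$$\mathrm{cr}(C)=\max_a\sum_{x\in C}\bigl(\lambda-\Delta(x,a)\bigr).$$
For nonempty $C$ with average $\bar x_C$, the sum depends on $a$ only through the additive term $|C|(\bar x_C)_a$. Hence, for every $a$,
$$\sum_{x\in C}\bigl(\lambda-\Delta(x,a)\bigr)=\mathrm{cr}(C)-|C|\,\Delta(\bar x_C,a).$$
Apply this identity to both slots in a merge, using the action returned by the test. Eviction removes only negative summands, so the resulting slot $C''$ satisfies
$$\mathrm{cr}(C'')\ge\mathrm{cr}(C)+\mathrm{cr}(C')-|C|-|C'|.$$

A singleton has credit $\lambda$. Until the algorithm halts, a slot at stage $j$ has at most $\min\{2^j,m\}$ entries. By induction, every slot at stage $j$ satisfies
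$$\mathrm{cr}(C)\ge2^j\Bigl(\lambda-\sum_{i<j}\min\{1,m2^{-i}\}\Bigr)>2^j\bigl(\lambda-\kappa(m)\bigr)>0 .$$
In particular, no slot is ever empty.

A stored slot has credit at most $m\lambda$. Its stage therefore satisfies $2^j<W$, where $W=m\lambda/(\lambda-\kappa(m))$. Each stage-$j$ slot accounts for exactly $2^j$ arrivals, including those evicted. The number of arrivals processed without halting is thus at most
$$P\sum_{j:\,2^j<W}2^j<2PW\le rm<rg.\qquad\square$$

### A.2 Finite action sets

In the rest of this appendix, "serves" refers to level $\lambda\epsilon$. Given a finitely supported distribution $\nu$ on blends, let $\beta$ be the largest $\nu$-mass served by one action. Let $\pi$ be the probability that $g$ independent samples are served by a common action.

*Proof of Theorem 1(i).* A union bound gives $\pi\le A\beta^g$. From any $2rg$ samples, repeated use of Proposition 1 extracts $r$ disjoint $g$-sets, each served by a common action. Taking expectations,
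$$r\le\binom{2rg}{g}\pi\le(2er)^gA\beta^g .$$
So $\beta\ge\beta_0:=(2e\,r^{1-1/g}A^{1/g})^{-1}$ for every $\nu$.

Apply this repeatedly with $\nu$ uniform on the unserved histories. After $t$ actions have been chosen, at most $Ne^{-\beta_0t}$ histories remain. This is less than one for $t=\lfloor\beta_0^{-1}\ln N\rfloor+1$. $\square$

**Remark (Covering all blends).** Let $\delta>0$ and $s=\lceil\ln(4A)/(2\delta^2)\rceil$. By Hoeffding's inequality, every blend is within $\delta$ in sup norm of an average of $s$ histories. There are at most $N^s$ such averages. Hence the bound of Theorem 1(i), with $s\ln N$ in place of $\ln N$, also holds for $\mathrm{cov}(\overline{\mathcal X},\lambda\epsilon+2\delta)$.

*Proof of Proposition 2.* Take $g=\lceil\log_2A\rceil+1$. Then $\lambda-\kappa(g-1)\ge1$, so $r=O(\lambda P)$. Run Algorithm 1 on $rg$ independent uniform samples from the unserved histories. The probability that some action serving mass below $1/(2er)$ serves $g$ of the samples is at most
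$$A\binom{rg}{g}(2er)^{-g}\le A2^{-g}\le\tfrac12 .$$
So, with probability at least $1/2$, the returned action serves at least a $1/(2er)$ fraction of the remaining histories. The expected number of runs is $O(r\log2N)$, and each uses at most $2rgP$ tests. $\square$

### A.3 Bounded dimension

*Proof of Theorem 2(i).* Put $v=d+1$. On the affine hull of $\mathcal X$, the reward of each action is an affine function, which we represent by a point of $\mathbb R^v$. The actions serving a given blend are those in a closed halfspace.

Consequently, on any list of $L\ge v$ blends, the actions serve at most
$$\sum_{i\le v}\binom Li\le(eL/v)^v$$
distinct sets of indices. Indeed, enlarge the halfspaces slightly so that memberships are unchanged and no action lies on a boundary, and then count the cells of the hyperplane arrangement.

Fix $\nu$ and draw $L=g\ell$ independent samples. Note that $\ell\ge r$. Proposition 1 gives $\pi\ge1/\binom{rg}{g}$.

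Consider a fixed $g$-set of indices. With probability $\pi$ it is served by a common action, and we choose the first such action. This choice is independent of the other samples, so it serves none of them with conditional probability at least $(1-\beta)^L$. Counting the $g$-sets that arise as exact served sets gives
$$e^g\ell^v\ \ge\ (eL/v)^v\ \ge\ \frac{\binom Lg}{\binom{rg}{g}}(1-\beta)^L\ \ge\ (\ell/r)^g(1-\beta)^L ,$$
where the first inequality uses $(eg/v)^v\le e^g$. Since $\ell^{g-v}\ge(e^2r)^g$, we obtain $(1-\beta)^{g\ell}\le e^{-g}$. Therefore $\beta\ge1-e^{-1/\ell}\ge1/(2\ell)$.

Only finitely many sets $\{a:a\text{ serves }x\}$ occur as $x$ ranges over $\overline{\mathcal X}$. By the minimax theorem, some distribution on actions gives each of them mass at least $1/(2\ell)$.

The $\varepsilon$-net theorem [14, 15] states that, in a finite probability space with a set system of VC dimension $V$, some $O(V\varepsilon^{-1}\log\varepsilon^{-1})$ points meet every set of mass at least $\varepsilon$, for $0<\varepsilon\le1/2$. Halfspaces in $\mathbb R^v$ have VC dimension $v+1$. Hence $O(d\ell\log\ell)$ actions serve all blends. $\square$

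## Appendix B. Proofs of the Lower Bounds

We use unnormalized rewards. A common increasing affine map puts them in $[0,1]$ and scales all gaps by the same factor.

### B.1 Sharpness of the staircase

*Proof of Theorem 1(ii).* Set
$$k=\lfloor\log_2m\rfloor,\quad D=\kappa(m)\ge3,\quad B=\lfloor P/(k+2)\rfloor,\quad n=\lfloor(A/P)^{1/m}\rfloor .$$
We use rewards in $[0,D]$ and $\epsilon=1$.

If $n<m$, take $D$ times the $P\times P$ identity matrix as the reward matrix. This instance satisfies (1) and needs $P\ge P(A/P)^{1/m}/m$ states. Assume from now on that $n\ge m$.

**Reward profiles.** Define a vector of length $m$ by
$$\gamma=(2,\dots,2)\quad\text{for even } m,\qquad\gamma=(3,2,\dots,2,1)\quad\text{for odd } m.$$
Let $\sigma$ consist of its first $\lfloor m/2\rfloor$ entries and $\sigma'$ of the rest. Each of these sums to $m$. Let $\gamma'$ consist of $2^k$ copies of $D-k=1+m/2^k$.

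Pad all vectors with zeros, and write $u[t]=u_1+\dots+u_t$. For every integer $t\ge1$,
$$\sigma[t],\ \sigma'[t]\ \ge\ \min\{2t,m\},\qquad\gamma[t],\ \gamma'[t]\ \le\ t+\min\{2t,m\}. \tag{3}$$
The bound on $\gamma$ follows from $\gamma[t]\le\min\{2t+1,2m\}\le\min\{3t,t+m\}$. The bound on $\gamma'$ follows from $\gamma'[t]=\min\{t,2^k\}(1+m/2^k)$ and $m/2^k\le2$.

**The instance.** Take $B$ blocks of $n$ histories. For each block, include all actions of the following types, with every unspecified reward equal to zero.

- Type $j$, for $0\le j\le k$: reward $D-j$ on $2^j$ histories of the block.
- Type $*$: the entries of $\gamma$, assigned to $m$ distinct histories of the block.

There are at most $B(k+2)n^m\le A$ actions and $Bn\le A$ histories. Every history has optimal reward $D$, so an action serves at most $m$ histories at level $\lambda<D$. Thus
$$\mathrm{cov}(\mathcal X,\lambda)\ge\frac{Bn}m\ge\frac{P(A/P)^{1/m}}{4m(k+2)} .$$

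**The packing number.** Label each blend by the block and type of one of its optimal actions. There are at most $B(k+2)\le P$ labels. It suffices to show that two blends with the same label do not conflict at level $1$. Let $p$ and $p'$ be their weight distributions on histories.

Suppose the type is $j<k$. Choose a type-$(j+1)$ action whose support contains the supports of both optimal actions. It loses at most $1$ on each blend.

Suppose the type is $k$ or $*$. Sort the weights within the block separately for the two blends, as $p_1\ge\dots\ge p_n$ and $p'_1\ge\dots\ge p'_n$. Assign the entries of $\sigma$, in order, to the heaviest histories under $p$. Assign those of $\sigma'$, in order, to the heaviest histories under $p'$. If a history receives two entries, keep the larger and move the other to an unused history of the block, which is possible because $n\ge m$.

The result is a type-$*$ action earning at least $\sum_i\sigma_ip_i$ on the first blend and at least $\sum_i\sigma'_ip'_i$ on the second.

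The optimal reward of the first blend is at most $\sum_iu_ip_i$, where $u=\gamma'$ for type $k$ and $u=\gamma$ for type $*$. With $p_{n+1}=0$, summation by parts and (3) bound its loss by
$$\sum_{t=1}^n\bigl(u[t]-\sigma[t]\bigr)(p_t-p_{t+1})\le\sum_{t=1}^nt\,(p_t-p_{t+1})=\sum_{t=1}^np_t\le1 .$$
The same calculation with $\sigma'$ and $p'$ handles the second blend. $\square$

### B.2 Ladders and the dimension threshold

Fix an integer $k\ge1$ and $\eta\ge0$. Let $\Omega$ be a finite subset of a set $U$. A *ladder of height $j$* consists of finite indexed families $\mathcal F_0,\dots,\mathcal F_j$ of nonnegative functions on $U$ with the following properties.

- **(L1)** Every $z\in\Omega$ has some $\phi_z\in\mathcal F_0$ with $\phi_z(z)=0$.
- **(L2)** Every $\phi\in\mathcal F_i$ satisfies $\phi(z)\le k+1$ for at most $2^i$ points $z\in\Omega$.
- **(L3)** For $i<j$, the family $\mathcal F_i$ is partitioned into classes. For distinct members $\phi,\phi'$ of a class, some $\psi\in\mathcal F_{i+1}$ satisfies $\psi\le\min\{\phi,\phi'\}+\eta$ on all of $U$.

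**Lemma 1.** *A ladder of height $k$ with $p$ classes in total gives an instance with*
$$\mathrm{pack}(\overline{\mathcal X},1+\eta)\le p+1,\qquad\mathrm{cov}(\mathcal X,t)\ge|\Omega|/2^k\quad\text{for }t<k+1 .$$

*Proof.* The histories are the points of $\Omega$. Each $\phi\in\mathcal F_i$ is an action with reward $-i-\phi(z)$. Add a default action with constant reward $-(k+1)$.

By (L1), every history has optimal reward $0$. At level $t<k+1$ the default action serves no history, and by (L2) every other action serves at most $2^k$.

If a blend has an optimal action in $\mathcal F_k$, or the default is optimal, then the default serves it at level $1$. Give all these blends one label. Label every other blend by the class of an optimal action. Two blends labelled by the same class either share an optimal action or, by (L3), share an action at level $1+\eta$. A packing therefore contains at most one blend with each label. $\square$

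*Proof of Theorem 2(ii).* We use the classical neighborliness of the moment curve. Put $k=\lfloor\log_2d\rfloor-1$, $\eta=0$, and $U=\Omega=[n]$ with $n\ge2^k$. Set $M_k=k+2$ and $M_i=n^{2^{i+2}}M_{i+1}$ for $i<k$. Let $\mathcal F_i$ consist of the polynomials
$$\phi_F(z)=M_i\prod_{u\in F}(z-u)^2,\qquad F\subseteq[n],\ |F|=2^i .$$
Each vanishes on $F$ and is at least $M_i>k+1$ elsewhere on $[n]$. This gives (L1) and (L2).

If $F\subseteq F'$ and $|F'|=2^{i+1}$, then $\phi_{F'}$ vanishes on $F$ and is at most $M_i$ on $[n]$. Hence $\phi_{F'}\le\phi_F$, and (L3) holds with one class per level.

All degrees are at most $2^{k+1}\le d$, so the reward vector is an affine function of $(z,z^2,\dots,z^d)$. Lemma 1 gives packing number at most $k+1$ at $\epsilon=1$, and covering number at least $n/2^k$ at level $\lambda<k+1$. Let $n\to\infty$. $\square$

### B.3 The five-dimensional construction

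*Proof of Theorem 3.* Choose $\eta>0$ with $\lambda(1+\eta)<k+1$, and put $\epsilon=1+\eta$. We build a ladder on $U=\mathbb R^2$ from functions of the form
$$y\mapsto\|Hy-h\|^2,\qquad H\text{ an invertible }2\times2\text{ matrix}. \tag{4}$$
Such functions tend to infinity with $\|y\|$, and the class is closed under invertible affine changes of variables. They are affine in $(y_1,y_2,y_1^2,y_1y_2,y_2^2)$, so the resulting instance has dimension at most five.

Set $n_j=R^{2^{k-j}}/2^k$ for $1\le j\le k$. These are integers, each at least $2$, and $n_j=2^kn_{j+1}^2$ for $j<k$.

For $0\le j\le k$ we construct a ladder of height $j$ on a set $\Omega_j$, with $p_j$ classes. We maintain the following invariant: the first coordinates of $\Omega_j$ lie in
$$\Bigl\{\sum_{l\le j}x_l\omega_l:\ x_l\in[n_l]\Bigr\} \tag{5}$$
for some reals $\omega_1,\dots,\omega_j$ that are linearly independent over $\mathbb Q$. Start with $\Omega_0=\{(0,0)\}$, $\mathcal F_0=\{\|y\|^2\}$ and $p_0=0$.

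**New points.** Given the ladder of height $j<k$, write $n=n_{j+1}$. With integer coefficients $w_l$, define
$$S=\Bigl\{\sum_{l\le j}w_l\omega_l:0<w_l\le2nn_l\Bigr\},\qquad S'=\Bigl\{\sum_{l\le j}w_l\omega_l:-2nn_l<w_l\le2nn_l\Bigr\}.$$
Both sets equal $\{0\}$ when $j=0$. By independence, $|S|=\prod_{l\le j}(2nn_l)$ and $|S'|=2^j|S|$. By (5),
$$w-qz_1\in S'\qquad\text{for all }w\in S,\ z\in\Omega_j,\ q\in[2n]. \tag{6}$$

For a large real $M$, to be fixed below, let $\Omega_{j+1}$ consist of the points
$$u(x,w,z)=\bigl(Mz_1+x,\ \ Mw+x^2+z_2/M\bigr),\qquad(x,w,z)\in[n]\times S\times\Omega_j .$$
Distinct triples give distinct pairs of Laurent polynomials in $M$, so the points are distinct for all large $M$. For all but countably many $M$, the numbers $M\omega_1,\dots,M\omega_j,1$ are linearly independent over $\mathbb Q$. For such $M$, the invariant (5) is preserved.

**Copies of the old ladder.** For $s<s'$ in $[n]$ and $c\in S'$, define the invertible affine map
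$$T_{s,s',c}(y)=\Bigl(y_1/M,\ \ M\bigl(y_2-(s+s')y_1+ss'-Mc\bigr)\Bigr).$$
Substitution gives
$$T_{s,s',c}\bigl(u(x,w,z)\bigr)=\Bigl(z_1+\frac xM,\ \ z_2+M(x-s)(x-s')+M^2\bigl(w-(s+s')z_1-c\bigr)\Bigr).$$
As $M\to\infty$, this point tends to $z$ if
$$x\in\{s,s'\}\quad\text{and}\quad w=c+(s+s')z_1, \tag{7}$$
and otherwise its norm tends to infinity.

For $0\le i\le j$, let the new family $\mathcal F'_{i+1}$ consist of all functions $\phi\circ T_{s,s',c}$ with $\phi\in\mathcal F_i$. The index sets are finite and do not depend on $M$. We can therefore fix $M$ so that, in addition to the requirements above:

- (a) For every old function $\phi$, the inequality $\phi(T_{s,s',c}(u(x,w,z)))\le k+1$ implies both (7) and $\phi(z)\le k+1$.
- (b) Whenever (7) holds, $\phi_z(T_{s,s',c}(u(x,w,z)))\le\eta/2$.

In (a), for $\phi\in\mathcal F_i$, there are at most $2^i$ choices of $z$ and two choices of $x$, and $w$ is then determined. Thus $\mathcal F'_{i+1}$ satisfies (L2). For $i<j$, copy the classes of $\mathcal F_i$ separately for each $(s,s',c)$. Property (L3) survives composition because it holds on all of $\mathbb R^2$.

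**The new bottom level.** Let $\mathcal F'_0$ consist of the functions $\phi'_u(y)=\Lambda\|y-u\|^2$ for $u\in\Omega_{j+1}$. Then (L1) holds, and (L2) holds for large $\Lambda$. Form one class for each pair $(w,z)$, containing the functions centred at $u(x,w,z)$ for $x\in[n]$.

Consider two members of a class, centred at $u(s,w,z)$ and $u(s',w,z)$ with $s<s'$. By (6), $c=w-(s+s')z_1$ lies in $S'$. So $\psi=\phi_z\circ T_{s,s',c}$ belongs to $\mathcal F'_1$, and by (b) it is at most $\eta/2$ at both centres. Write $\psi$ in the form (4). For either centre $u$ and every $y\in\mathbb R^2$,
$$\psi(y)\le2\psi(u)+2\|H\|^2\|y-u\|^2\le\eta+\phi'_u(y),$$
provided $\Lambda\ge2\|H\|^2$. Only finitely many $\psi$ occur, so a single large $\Lambda$ gives (L3). This completes the ladder of height $j+1$.

**Counting.** The construction gives
$$|\Omega_{j+1}|=n|S||\Omega_j|,\qquad p_{j+1}=|S||\Omega_j|+\binom n2 2^j|S|\,p_j .$$
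We claim that $p_j\le2|\Omega_j|/n_j$ for $j\ge1$. This holds for $j=1$ because $p_0=0$. Inductively,
$$\frac{p_{j+1}}{|\Omega_{j+1}|}\le\frac1{n_{j+1}}+\frac{2^jn_{j+1}}{n_j}\le\frac2{n_{j+1}} .$$
Since $\prod_jn_j=R^{2^k-1}2^{-k^2}$, we also have
$$|\Omega_k|=2^{\binom k2}\Bigl(\prod_{j=1}^kn_j\Bigr)^k\le R^{k2^k-k}.$$
Now apply Lemma 1, using $|\Omega_k|\ge n_k=R/2^k\ge2$:
$$P\le p_k+1\le\frac{3|\Omega_k|}{n_k}\le R^{k2^k},\qquad\mathrm{cov}(\mathcal X,\lambda\epsilon)\ge\frac{|\Omega_k|}{2^k}\ge\frac{R\,P}{3\cdot4^k}.\qquad\square$$

### B.4 Proof of Corollary 2

For the upper bound, take $m=(d+1)(2+\lceil\log_2P\rceil)$, $g=m+1$ and $\lambda=\log_2m+3$. Then $r=O(\lambda P)$ and
$$\frac g{g-d-1}\le1+\frac1{1+\log_2P}.$$
Hence $\ell=O(\lambda^2P)$ in Theorem 2(i).

For the lower bound, apply Theorem 3 with $\lambda=k$ and $R=2^{k^2+k}$. Then $\log_2P\le2k^32^k$, so $(1-\delta)\log_2\log_2(2P)\le k$ for large $k$. The ratio of covering to packing is at least $2^{k^2-k}/3$, which eventually exceeds every fixed power of $\log_2(2P)$. $\square$

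## Appendix C. Scope and Limitations

**Model.** The results are theoretical and concern one query with known mean rewards. We count conflict tests and do not analyze the cost of implementing a test from noisy feedback. If $\mathcal X$ is not closed under mixing, the packing number of its blends can exceed the memory needed for $\mathcal X$ itself. It then gives only an upper bound on that memory. After normalization, the instances in Theorems 2(ii) and 3 have small $\epsilon$, while those in Theorem 1(ii) have $\epsilon=1/\kappa(m)$.

**Remaining gaps.** At a breakpoint $\lambda=\kappa(m)$, we place the exponent of $A$ only between $1/(m+1)$ and $1/m$. The dimension threshold is determined within an additive $3$. For fixed $d\ge5$ and large $\lambda$, the two bounds on $\theta_d(\lambda)$ differ by a factor $O_d(\lambda)$. We do not determine the smallest dimension in which Theorem 3 holds.
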